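\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Problem}{Problem}
\newtheorem{Remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\Ric}{Ric}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}

\begin{document}
\title{A short proof of infinite horizon minimax duality for linear DAEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Zhuk and Petreczky on infinite horizon
minimax observers for linear time-invariant differential-algebraic equations
(DAEs). The DAE may be non-regular or rectangular; its initial state and noises
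lie in an ellipsoid with positive definite weights. The optimal trajectories of
the dual DAE are obtained from the Riesz representation theorem. They form a
finite-dimensional shift-invariant subspace of $L^2$. The shift on this subspace
yields a stable minimax observer whenever some observer has finite asymptotic
worst-case error. The proof needs no finite horizon duality theorem, geometric
control theory or Riccati theory. Under the stabilizability and consistency
assumptions of the original paper, its Riccati formulas follow as a consequence.
\end{abstract}

\section{Introduction}
We study the linear differential-algebraic equation (DAE)
\begin{equation}\label{eq:dae}
 \frac{d(Fx)}{dt}=Ax+f,\qquad y=Hx+\eta,
\end{equation}
with arbitrary matrices $F,A\in\mathbb R^{m\times n}$ and
$H\in\mathbb R^{p\times n}$. The output $y$ is measured. Of $Fx(0)$, $f$ and
$\eta$ we know only that their weighted energy is at most one. Given
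$\ell\in\mathbb R^m$, a \emph{minimax observer} is a linear rule for estimating
$\ell^\top Fx(T)$ from the past of $y$ which
\begin{enumerate}
\item has finite and least possible worst-case error as $T\to\infty$, and
\item is realized by a stable linear time-invariant (LTI) system driven by $y$.
\end{enumerate}
Zhuk and Petreczky \cite{ZP13} proved that a solution of a linear quadratic (LQ)
control problem for the dual DAE gives such an observer, provided that the dual
DAE has a solution starting from $F^\top\ell$. Under a stabilizability
assumption they computed the observer from an algebraic Riccati equation.

\medskip\noindent\textbf{Motivation}\quad
The proof in \cite{ZP13} rests on three substantial results. The finite horizon
duality theorem of \cite{Zhuk12} expresses the worst-case error as a control
cost. The theory of output-nulling subspaces then turns the dual DAE into an LTI
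system. Finally, the classical LQ theorem supplies a stabilizing Riccati
solution and the convergence of the finite horizon costs. Our purpose is to show
that the theorem can be proved without any of the three.

\medskip\noindent\textbf{Contribution of the paper}\quad
Since $f$ and $\eta$ enter every equation of \eqref{eq:dae}, every smooth
function is a state trajectory with zero output for suitable noises. Such
trajectories give a lower bound on the error of all observers. This bound is the
squared norm of a linear functional, and when it is finite, the Riesz
representative of the functional solves the dual DAE. The representatives form a
finite-dimensional shift-invariant subspace of $L^2$, so they are outputs of a
stable autonomous system. An integration by parts shows that the resulting
observer attains the bound.

This argument proves Theorem~\ref{th:main}. It contains the duality theorem
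\cite[Theorem~1]{ZP13}, and also the necessary and sufficient existence
condition found later in \cite[Theorem~2]{ZP16}. Coordinates are needed only to
compute the observer. Theorems~\ref{th:lti} and~\ref{th:are} recover the
formulas of \cite[Corollary~1 and \S III-D]{ZP13} under the assumptions made
there, and solvability of the Riccati equation is deduced along the way. Thus
the results are those of Zhuk and Petreczky, and our contribution is the proof.
Beyond calculus with weak derivatives, it uses the Riesz representation theorem,
continuity of translation in $L^2$, and the fact that a continuous matrix
semigroup is a matrix exponential.

\medskip\noindent\textbf{Related work}\quad
The closest papers are \cite{ZP13} and its extensions \cite{ZP16,PZ}. The
extensions allow rectangular matrices and give necessary and sufficient
conditions. Their development again passes through finite horizon duality, an
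associated LTI system and Riccati equations. They also solve the finite horizon
problems, which we do not treat. For the control problem alone, other approaches
use Lur'e equations for regular pencils \cite{RV}, an augmented ordinary
differential equation \cite{ILWW}, or the Cayley transform \cite{OS}. These
works cover costs or state spaces that are not considered here.

The ideas that we combine are classical. Bounding the error from below by
elements with zero data is the basic principle of optimal recovery \cite{GW,MR}.
Treating quadratic control as a minimum norm problem, with a dual supremum
formula, is standard; see \cite{Lue}, and \cite{OS10} for infinite horizon
problems. Finite-dimensional translation-invariant spaces are described in
\cite{AK}, and realization by a restricted shift in \cite{Fuh}. The proof of
Theorem~\ref{th:lti} uses the sequence of Wong \cite{Wong}, whose link with
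associated systems is noted in \cite[Remark~3]{PZ}. The passage from the optimal
cost to the Riccati equation is the dissipation argument of Willems \cite{Wil}.

\medskip\noindent\textbf{Outline of the paper}\quad
Section~\ref{sec:problem} states the estimation problem.
Section~\ref{sec:main} proves the main theorem and then derives the formulas for
the observer.

\subsection{Notation}
The relations $X>0$ and $X\ge0$ refer to symmetric matrices, and
$|a|_X^2=a^\top Xa$. The pseudoinverse of $X$ is $X^+$. A matrix is
\emph{stable} if its eigenvalues have negative real parts. Matrices with no rows
or no columns are allowed, and $\inf\emptyset=+\infty$. Functions that agree
almost everywhere (a.e.) are identified. Absolute continuity is required on
compact intervals only. Point values of an absolutely continuous function, such
as $Fx(0)$, are those of its continuous representative.

\section{Problem statement}\label{sec:problem}
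Fix weights $Q_0,Q,R>0$. A \emph{trajectory} of \eqref{eq:dae} on $[0,T]$ is a
tuple $(x,f,\eta,y)$ of square integrable functions such that $Fx$ is absolutely
continuous and \eqref{eq:dae} holds a.e. It is \emph{admissible} if
\begin{equation}\label{eq:adm}
 |Fx(0)|_{Q_0}^2+\int_0^T\bigl(|f|_Q^2+|\eta|_R^2\bigr)\,dt\le1 .
\end{equation}

\begin{Definition}[Observers]
An \emph{observer} is a family $U$ of functions
$U(T,\cdot)\in L^2([0,T],\mathbb R^p)$, $T>0$. Its estimate and its worst-case
errors are
\begin{gather*}
 \mathcal O_U(y)(T)=\int_0^TU(T,t)^\top y(t)\,dt,\\
 \sigma_T(U,\ell)=\sup\bigl(\ell^\top Fx(T)-\mathcal O_U(y)(T)\bigr)^2,
 \qquad \sigma(U,\ell)=\limsup_{T\to\infty}\sigma_T(U,\ell),
\end{gather*}
where the supremum is over all admissible trajectories on $[0,T]$. We say that
$U$ is \emph{realized by a stable LTI system} if there are matrices
$A_o,B_o,C_o$, with $A_o$ stable, such that for every $y$ one has
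$\mathcal O_U(y)=C_os$, where $\dot s=A_os+B_oy$ and $s(0)=0$.
\end{Definition}

\begin{Problem}[Minimax observer design]\label{pr:obs}
Find an observer $\widehat U$, realized by a stable LTI system, with
$\sigma(\widehat U,\ell)=\inf_U\sigma(U,\ell)<\infty$. The infimum is over all
observers.
\end{Problem}

\section{Main results}\label{sec:main}
The main theorem and its entire proof are in \S\ref{sec:dual}. The remaining
subsections concern computation. We introduce coordinates in \S\ref{sec:lti},
derive the Riccati equation in \S\ref{sec:are}, and collect the formulas for the
observer in \S\ref{sec:design}.

\subsection{Dual control problem}\label{sec:dual}
The dual DAE is $\frac{d}{dt}(F^\top z)=A^\top z-H^\top u$. We write it as
\begin{equation}\label{eq:dual}
 \frac{d(Ew)}{dt}=Gw,\qquad
 w=\begin{bmatrix}z\\u\end{bmatrix},\quad
 E=\begin{bmatrix}F^\top&0\end{bmatrix},\quad
 G=\begin{bmatrix}A^\top&-H^\top\end{bmatrix}.
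\end{equation}
A \emph{solution} is a locally square integrable $w$ such that $Ew$ is
absolutely continuous and \eqref{eq:dual} holds a.e. Solutions can be shifted in
time, and they can be concatenated where their values of $Ew$ agree. Let
$\mathscr D_\xi(T)$ and $\mathscr D_\xi(\infty)$ be the sets of solutions on
$[0,T]$ and on $[0,\infty)$ with $Ew(0)=\xi$. Call $\xi\in\mathbb R^n$
\emph{consistent} if $\mathscr D_\xi(\infty)\neq\emptyset$.

Put $S=\operatorname{diag}(Q^{-1},R^{-1})$, fix any terminal weight
$\bar Q_0\ge0$, and define
\[
 J_T(w)=|Ew(T)|_{\bar Q_0}^2+\int_0^T|w|_S^2\,dt,\qquad
 J(w)=\limsup_{T\to\infty}J_T(w),\qquad
 J_T^*(\xi)=\inf_{w\in\mathscr D_\xi(T)}J_T(w).
\]
In \cite{ZP13} a particular $\bar Q_0$ is built from $Q_0$ and $F$. Our proof
works for every choice.

\begin{Problem}[Dual control problem]\label{pr:lq}
A \emph{controller} of order $r$ is a triple of matrices $(A_c,B_c,C_c)$ with
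$A_c\in\mathbb R^{r\times r}$ stable and $B_cEC_c=I_r$. It is \emph{optimal at
$\xi$} if $w^*(t)=C_ce^{A_ct}B_c\xi$ satisfies
\[
 w^*\in\mathscr D_\xi(\infty),\qquad J(w^*)=\limsup_{T\to\infty}J_T^*(\xi).
\]
Find a controller that is optimal at every consistent $\xi$.
\end{Problem}

We shall compare both problems with a single quantity. Let $\mathcal H$ be
$L^2([0,\infty),\mathbb R^{m+p})$ with the inner product
$\langle a,b\rangle=\int_0^\infty a^\top Sb\,dt$ and the norm $\|\cdot\|$. Let
$\Phi$ be the space of smooth functions $\varphi:[0,\infty)\to\mathbb R^n$ that
vanish for all large $t$. The value $\varphi(0)$ is unrestricted. Define
$L:\Phi\to\mathcal H$ by
\[
 L\varphi=-S^{-1}(E^\top\dot\varphi+G^\top\varphi),\qquad\text{so that}\qquad
 \|L\varphi\|^2=\int_0^\infty
 \bigl(|F\dot\varphi+A\varphi|_Q^2+|H\varphi|_R^2\bigr)\,dt,
\]
and set
\begin{equation}\label{eq:mu}
 \mu(\xi)=\sup\bigl\{(\xi^\top\varphi(0))^2:\ \varphi\in\Phi,\
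 \|L\varphi\|\le1\bigr\}\in[0,\infty].
\end{equation}

\begin{Theorem}[Duality and existence]\label{th:main}
Let $\ell\in\mathbb R^m$ and $\xi=F^\top\ell$.
\begin{enumerate}
\item[\textup{(1)}] Let $(A_c,B_c,C_c)$ be any controller that is optimal at
$\xi$, let $w^*=(z^*,u^*)$ be its trajectory, and let $C_u$ consist of the last
$p$ rows of $C_c$. Then $\widehat U(T,t)=u^*(T-t)$ solves Problem~\ref{pr:obs},
\[
 \sigma(\widehat U,\ell)=J(w^*)=\mu(\xi),
\]
and $\widehat U$ is realized by
\begin{equation}\label{eq:obs}
 \dot s=A_c^\top s+C_u^\top y,\quad s(0)=0,\qquad
 \mathcal O_{\widehat U}(y)=\ell^\top FB_c^\top s .
\end{equation}
Along every trajectory on $[0,\infty)$ with $f=0$ and $\eta=0$, the estimation
error tends to zero exponentially.
\item[\textup{(2)}] There is a controller $\mathscr C^*$ of order at most
$\rank F$, depending only on $F,A,H,Q,R$, such that the following are
equivalent:
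\begin{enumerate}
\item[\textup{(a)}] $\mu(\xi)<\infty$;
\item[\textup{(b)}] $\mathscr C^*$ is optimal at $\xi$;
\item[\textup{(c)}] Problem~\ref{pr:obs} has a solution;
\item[\textup{(d)}] $\sigma(U,\ell)<\infty$ for some observer $U$;
\item[\textup{(e)}] $Ew(t)\to0$ as $t\to\infty$ for some
$w\in\mathscr D_\xi(\infty)$.
\end{enumerate}
\end{enumerate}
\end{Theorem}

Part (1), applied to a solution of Problem~\ref{pr:lq} and a consistent
$F^\top\ell$, is \cite[Theorem~1]{ZP13}. Condition (e) is called
$\ell$-detectability in \cite{ZP16}.

The proof uses two propositions, both based on the following identity. If
$w\in\mathscr D_\xi(T)$ and $\varphi\in\Phi$ vanishes on $[T,\infty)$, then
\begin{equation}\label{eq:green}
 \int_0^Tw^\top S\,L\varphi\,dt
 =-\int_0^T\frac{d}{dt}\bigl(\varphi^\top Ew\bigr)\,dt=\xi^\top\varphi(0).
\end{equation}

\begin{Proposition}[Lower bounds]\label{p:lower}
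For all $\xi$ and $\ell$, all $w\in\mathscr D_\xi(\infty)\cap\mathcal H$ and all
observers $U$,
\[
 \|w\|^2\ge\mu(\xi),\qquad
 \liminf_{T\to\infty}J_T^*(\xi)\ge\mu(\xi),\qquad
 \liminf_{T\to\infty}\sigma_T(U,\ell)\ge\mu(F^\top\ell).
\]
\end{Proposition}

\begin{proof}
Fix $\varphi\in\Phi$ with $\|L\varphi\|\le1$, and let $T$ be so large that
$\varphi$ vanishes on $[T,\infty)$. By \eqref{eq:green} and the Cauchy--Schwarz
inequality, $\int_0^T|w|_S^2\,dt\ge(\xi^\top\varphi(0))^2$ for every
$w\in\mathscr D_\xi(T)$. Next, put
\[
 x(t)=\varphi(T-t),\qquad f=F\dot x-Ax,\qquad \eta=-Hx .
\]
This is a trajectory with $x(0)=0$ and $y=0$. It is admissible, because the left
side of \eqref{eq:adm} equals $\|L\varphi\|^2$. Hence
$\sigma_T(U,\ell)\ge(\ell^\top F\varphi(0))^2$. In both inequalities let
$T\to\infty$, and then take the supremum over $\varphi$.
\end{proof}

\begin{Proposition}[Attainment]\label{p:shift}
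There is a controller $\mathscr C^*=(A_c,B_c,C_c)$ of order at most $\rank F$
such that, whenever $\mu(\xi)<\infty$, the function
$w_\xi(t)=C_ce^{A_ct}B_c\xi$ belongs to $\mathscr D_\xi(\infty)$ and satisfies
$\|w_\xi\|^2=\mu(\xi)$.
\end{Proposition}

\begin{proof}
Let $\mathcal N$ be the closure of $L\Phi$ in $\mathcal H$, and let $\mathcal Z$
be the linear space of those solutions of \eqref{eq:dual} that lie in
$\mathcal N$.

Suppose that $\mu(\xi)<\infty$. By homogeneity,
$(\xi^\top\varphi(0))^2\le\mu(\xi)\|L\varphi\|^2$ for all $\varphi\in\Phi$. So
$L\varphi\mapsto\xi^\top\varphi(0)$ is a well-defined functional on $L\Phi$, and
its squared norm is $\mu(\xi)$. The Riesz theorem gives $w_\xi\in\mathcal N$
with
\[
 \|w_\xi\|^2=\mu(\xi),\qquad
 \langle w_\xi,L\varphi\rangle=\xi^\top\varphi(0)\quad(\varphi\in\Phi).
\]
For $\varphi$ supported in $(0,\infty)$, the last equation says that $Ew_\xi$
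has the weak derivative $Gw_\xi$. Thus $w_\xi\in\mathcal Z$. Comparison with
\eqref{eq:green} for arbitrary $\varphi(0)$ then gives $Ew_\xi(0)=\xi$.

If $w\in\mathcal Z$ and $Ew(0)=0$, then $w\perp\mathcal N$ by \eqref{eq:green},
so $w=0$. Thus $w\mapsto Ew(0)$ is injective on $\mathcal Z$, and
$r:=\dim\mathcal Z\le\rank E=\rank F$. Let $W(t)$ be a matrix function whose
columns are any basis of $\mathcal Z$.

The left shifts $w\mapsto w(\cdot+h)$, $h\ge0$, form a strongly continuous
semigroup of contractions on $\mathcal H$, and $\|w(\cdot+h)\|\to0$ as
$h\to\infty$. Left shifts preserve $\Phi$ and commute with $L$, so they preserve
$\mathcal N$. They also preserve solutions, and hence $\mathcal Z$. Their
matrices in the basis $W$ form a continuous semigroup that tends to zero.
Therefore
\[
 W(\cdot+h)=W(\cdot)\,e^{A_ch}\qquad(h\ge0)
\]
for a stable matrix $A_c$. The locally integrable function $W(t)e^{-A_ct}$ is
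then unchanged by every left shift, so it equals a constant $C_c$ a.e. That is,
$W(t)=C_ce^{A_ct}$. The matrix $EC_c=EW(0)$ is injective by the previous
paragraph, so $B_c=(EC_c)^+$ satisfies $B_cEC_c=I_r$. Finally, writing
$w_\xi=Wa$ gives $\xi=EC_ca$, and so $a=B_c\xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Take $\mathscr C^*$ from Proposition~\ref{p:shift}. Its construction involves
only $F,A,H,Q,R$. If $\mu(\xi)<\infty$, then $w_\xi$ decays exponentially, so
$J_T^*(\xi)\le J_T(w_\xi)\to\|w_\xi\|^2=\mu(\xi)$. Together with
Proposition~\ref{p:lower} this gives
\begin{equation}\label{eq:value}
 \lim_{T\to\infty}J_T^*(\xi)=J(w_\xi)=\mu(\xi)\qquad\text{if }\mu(\xi)<\infty .
\end{equation}

(1) The function $w^*$ is smooth and decays exponentially, so
$J(w^*)=\|w^*\|^2<\infty$. Hence $\mu(\xi)<\infty$ by
Proposition~\ref{p:lower}. Optimality and \eqref{eq:value} now give
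$J(w^*)=\|w^*\|^2=\mu(\xi)$.

Along any trajectory of \eqref{eq:dae} on $[0,T]$, the equation
$F^\top\dot z^*=A^\top z^*-H^\top u^*$ yields
\[
 \frac{d}{dt}\bigl(z^*(T-t)^\top Fx(t)\bigr)
 =z^*(T-t)^\top f(t)+u^*(T-t)^\top\bigl(y(t)-\eta(t)\bigr)\quad\text{a.e.}
\]
Integrating, and using $F^\top z^*(0)=F^\top\ell$, we obtain
\begin{equation}\label{eq:error}
 \ell^\top Fx(T)-\mathcal O_{\widehat U}(y)(T)
 =z^*(T)^\top Fx(0)
 +\int_0^Tw^*(T-t)^\top\begin{bmatrix}f(t)\\-\eta(t)\end{bmatrix}dt .
\end{equation}
By \eqref{eq:adm} and the Cauchy--Schwarz inequality,
\[
 \sigma_T(\widehat U,\ell)\le|z^*(T)|_{Q_0^{-1}}^2+\|w^*\|^2
 \longrightarrow\mu(\xi)\qquad(T\to\infty).
\]
By Proposition~\ref{p:lower}, every observer has $\sigma(U,\ell)\ge\mu(\xi)$. So
$\sigma(\widehat U,\ell)=\inf_U\sigma(U,\ell)=\mu(\xi)$. Since
$u^*(T-t)^\top=\ell^\top FB_c^\top e^{A_c^\top(T-t)}C_u^\top$, variation of
constants gives \eqref{eq:obs}. If $f=0$ and $\eta=0$, the error
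\eqref{eq:error} is $z^*(T)^\top Fx(0)$, which decays exponentially.

(2) We have (a)$\Rightarrow$(b) by \eqref{eq:value}, (b)$\Rightarrow$(c) by part
(1), and (d)$\Rightarrow$(a) by Proposition~\ref{p:lower}. The implications
(c)$\Rightarrow$(d) and (b)$\Rightarrow$(e) hold by definition. It remains to
prove (e)$\Rightarrow$(a).

The vectors with property (e) form a subspace $\mathcal Y$ of $\mathbb R^n$.
Using a basis of $\mathcal Y$, choose solutions
$w^\zeta\in\mathscr D_\zeta(\infty)$, linear in $\zeta\in\mathcal Y$, with
$Ew^\zeta(t)\to0$. Fix $\tau>0$ such that $|Ew^\zeta(\tau)|\le|\zeta|/2$ for all
$\zeta\in\mathcal Y$. By time invariance, $Ew^\zeta(\tau)\in\mathcal Y$. Put
$\zeta_0=\xi$ and $\zeta_{j+1}=Ew^{\zeta_j}(\tau)$, and concatenate the
restrictions of the $w^{\zeta_j}$ to $[0,\tau]$. The $j$th piece has squared
norm $O(4^{-j})$, so the result lies in $\mathscr D_\xi(\infty)\cap\mathcal H$.
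Proposition~\ref{p:lower} gives (a).
\end{proof}

\subsection{Solutions of the DAE as outputs of a linear system}\label{sec:lti}
The formulas of \cite{ZP13} are stated in terms of the following
parametrization.

\begin{Definition}[Associated system]
A linear system
\begin{equation}\label{eq:lti}
 \dot v=A_lv+B_lg,\qquad w=C_lv+D_lg
\end{equation}
is \emph{associated} with \eqref{eq:dual} if $D_l$ and $EC_l$ are injective,
$ED_l=0$, and the solutions of \eqref{eq:dual} are exactly the outputs of
\eqref{eq:lti} for arbitrary $v(0)$ and locally square integrable $g$. We put
$M=(EC_l)^+$.
\end{Definition}

In such a system $Ew=EC_lv$. Hence $v=MEw$ and $g=D_l^+(w-C_lv)$, and the
consistent vectors are those in $\im EC_l$.

\begin{Theorem}\label{th:lti}
Every DAE \eqref{eq:dual} has an associated system.
\end{Theorem}

\begin{proof}
The subspaces
\begin{equation}\label{eq:wong}
 \mathcal W_0=\mathbb R^{m+p},\qquad
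 \mathcal W_{i+1}=\{a:\ Ga\in E\mathcal W_i\}
\end{equation}
decrease, so they become equal to a subspace $\mathcal W$ with
$G\mathcal W\subseteq E\mathcal W$. If a solution $w$ lies in $\mathcal W_i$
a.e., then $Ew$ and its derivative $Gw$ lie in $E\mathcal W_i$ a.e. By
induction, every solution lies in $\mathcal W$ a.e.

Let the columns of $D_l$ be a basis of $\mathcal W\cap\ker E$, and complete them
by the columns of $C_l$ to a basis of $\mathcal W$. Then $EC_l$ is injective
with image $E\mathcal W$. So $A_l=MGC_l$ and $B_l=MGD_l$ satisfy
$GC_l=EC_lA_l$ and $GD_l=EC_lB_l$. For $w=C_lv+D_lg$, the function $Ew=EC_lv$ is
absolutely continuous exactly when $v$ is, and \eqref{eq:dual} reads
$EC_l(\dot v-A_lv-B_lg)=0$. This is equivalent to \eqref{eq:lti}.
\end{proof}

\subsection{Solution of the dual control problem}\label{sec:are}
Fix any associated system. For a symmetric matrix $X$ put
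\begin{align*}
 K_X&=(D_l^\top SD_l)^{-1}(B_l^\top X+D_l^\top SC_l),\\
 \Ric(X)&=XA_l+A_l^\top X-K_X^\top(D_l^\top SD_l)K_X+C_l^\top SC_l .
\end{align*}
The Riccati equation $\Ric(P)=0$ will be solved by the Gram matrix of a basis of
$\mathcal Z$.

\begin{Theorem}\label{th:are}
Assume that $(A_l,B_l)$ is stabilizable. Then $\Ric(P)=0$ has exactly one
solution $P>0$. With $K=K_P$, the triple
\[
 (A_c,B_c,C_c)=(A_l-B_lK,\ M,\ C_l-D_lK)
\]
solves Problem~\ref{pr:lq}; in particular, $A_l-B_lK$ is stable. Moreover,
$\mu(\xi)=|M\xi|_P^2$ for all $\xi\in\im EC_l$.
\end{Theorem}

\begin{proof}
A stabilizing feedback produces a square integrable solution from each
$\xi\in\im EC_l$. So $\mu$ is finite on $\im EC_l$, and $w\mapsto Ew(0)$ maps
$\mathcal Z$ bijectively onto $\im EC_l$. In the proof of
Proposition~\ref{p:shift}, choose the basis $W$ so that $EC_c=EC_l$. Then
$B_c=M$, and $\mathscr C^*$ solves Problem~\ref{pr:lq} by \eqref{eq:value}. The
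Gram matrix $P=\int_0^\infty W^\top SW\,dt$ is positive definite, and
$\mu(\xi)=\|WM\xi\|^2=|M\xi|_P^2$ on $\im EC_l$.

As an output of \eqref{eq:lti}, the solution $C_ce^{A_ct}v_0$ has the state
$v=e^{A_ct}v_0$ and the input $g=-Kv$, where we define $K=D_l^+(C_l-C_c)$. By
continuity, \eqref{eq:lti} holds at $t=0$. This gives $A_c=A_l-B_lK$ and
$C_c=C_l-D_lK$.

We next show that $\Ric(P)=0$ and $K=K_P$. Completing the square gives, for
symmetric $X$,
\begin{equation}\label{eq:square}
 q_X(v,g):=2v^\top X(A_lv+B_lg)+|C_lv+D_lg|_S^2
 =|D_l(g+K_Xv)|_S^2+v^\top\Ric(X)v .
\end{equation}
Along \eqref{eq:lti} we have
\begin{equation}\label{eq:diss}
 \int_0^Tq_X(v,g)\,dt=\int_0^T|w|_S^2\,dt+|v(T)|_X^2-|v(0)|_X^2 .
\end{equation}
Take $X=P$. The first two terms on the right add up to the squared norm of the
solution that follows $w$ until time $T$ and continues with $w_{Ew(T)}$. Also
$|v(0)|_P^2=\mu(Ew(0))$. So \eqref{eq:diss} is nonnegative by
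Proposition~\ref{p:lower}. It is zero for $g=-Kv$, since the concatenated
solution is then $w_{Ew(0)}$. Divide by $T$ and let $T\to0$, first for constant
$g$ and then for $g=-Kv$. We get $q_P(v,g)\ge0$ and $q_P(v,-Kv)=0$ for all
vectors $v,g$. The inequality, at $g=-K_Pv$, gives $\Ric(P)\ge0$. The equality
then forces both terms on the right of \eqref{eq:square} to vanish. Hence
$\Ric(P)=0$ and $K=K_P$.

Finally, let $X>0$ satisfy $\Ric(X)=0$, so that $q_X\ge0$. Taking $g=-Kv$ and
$T\to\infty$ in \eqref{eq:diss} gives $P\ge X$. Taking $g=-K_Xv$ gives
$\|w\|^2\le|v(0)|_X^2$, while $\|w\|^2\ge|v(0)|_P^2$ by
Proposition~\ref{p:lower}. Hence $X=P$.
\end{proof}

\subsection{Observer design}\label{sec:design}
Theorems~\ref{th:main}--\ref{th:are} justify the procedure of
\cite[\S III-D]{ZP13}.
\begin{itemize}
\item \textbf{Step 1.} Compute an associated system, for example from
\eqref{eq:wong}.
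\item \textbf{Step 2.} Verify that $(A_l,B_l)$ is stabilizable and that
$F^\top\ell\in\im EC_l$. Find the solution $P>0$ of $\Ric(P)=0$, and put
$K=K_P$.
\item \textbf{Step 3.} A minimax observer and its error are given by
\begin{gather*}
 \dot s=(A_l-B_lK)^\top s+(C_l-D_lK)^\top\begin{bmatrix}0\\y\end{bmatrix},
 \qquad s(0)=0,\\
 \mathcal O_{\widehat U}(y)=\ell^\top FM^\top s,\qquad
 \sigma(\widehat U,\ell)=\ell^\top FM^\top PMF^\top\ell .
\end{gather*}
\end{itemize}

\begin{Remark}[Consistency]
The condition $F^\top\ell\in\im EC_l$ says that $F^\top\ell$ is consistent. It
is also required in \cite{ZP13}, where it appears in the discussion after
Theorem~1. If it fails, then so does condition (e) of Theorem~\ref{th:main}, and
every observer has $\sigma(U,\ell)=\infty$.
\end{Remark}

\begin{Remark}[Without stabilizability]
As in \cite[Theorem~4]{ZP16}, one may restrict \eqref{eq:lti} to the sum
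$\mathcal V$ of its reachable subspace and the stable spectral subspace of
$A_l$. The restricted system is stabilizable. Modulo $\mathcal V$, the state
equation is autonomous and has no eigenvalue with negative real part, so every
decaying state trajectory lies in $\mathcal V$. Thus all elements of
$\mathcal Z$ are outputs of the restricted system, and all its outputs are
solutions. Besides stabilizability and the conditions on $D_l$, $EC_l$ and
$ED_l$, only these two facts are used to derive the formulas of
Theorem~\ref{th:are}. Consequently Steps 2 and 3, applied to the restricted
system, give a minimax observer for every $\ell$ for which one exists.
\end{Remark}

\section{Conclusions}
For a linear time-invariant DAE with positive definite weights, the quantity
$\mu(F^\top\ell)$ in \eqref{eq:mu} is both the least asymptotic worst-case
estimation error and the limit of the optimal dual costs. When it is finite, the
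Riesz theorem provides the optimal dual trajectory, and shift invariance
provides a stable realization of order at most $\rank F$. This proves the
duality and existence theorems of Zhuk and Petreczky directly. The associated
system and the Riccati equation are needed only to compute the observer.

\end{document}
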